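# How Well Does Polyak Meet Clipping? Tight Complexities and a Parameter-free Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

Under $(L_0,L_1)$-smoothness, Polyak stepsize is regarded as a substitute for tuning the stepsize and threshold of clipped gradient descent. For convex functions with initial distance $R$, both methods are known to reach accuracy $\varepsilon$ in $\mathcal O(L_0R^2/\varepsilon+(L_1R)^2)$ iterations. We show that this agreement comes from a loose analysis. Well-tuned clipped gradient descent has complexity $\Theta(L_0R^2/\varepsilon+(L_1R)^{4/3})$. Polyak stepsize has complexity $\Theta((L_1R)^2/\log(1+\varepsilon L_1^2/L_0))$, and no constant damping improves it.

We then close this gap with a fixed schedule of damping factors. The resulting method uses only a lower bound on the loss, and its stepsize depends on no past observation. It needs $\tilde{\mathcal O}(L_0R^2/\varepsilon+(1+\sigma^2/\varepsilon)(1+L_1R)^{4/3})$ iterations, where $\sigma^2$ is the error of the lower bound. In particular, it improves the $1/\sqrt T$ rate of Inexact Polyak Stepsize to $\tilde{\mathcal O}(1/T)$.

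## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}f(x),$$
where $f$ is convex, differentiable, and has a minimizer $x^\star$. When curvature grows with the gradient norm, a constant stepsize must be small enough for the steepest region that the iterates visit. Gradient clipping removes this restriction, at the cost of a second hyperparameter.

Takezawa et al. (2024) observed that Polyak stepsize is always at least a constant multiple of the well-tuned clipped stepsize. They proved the same convergence bound for both methods and interpreted Polyak stepsize as estimating the two hyperparameters. They also proposed Inexact Polyak Stepsize, which needs only a lower bound on the loss, and left open whether its $1/\sqrt T$ rate can be improved.

Later analyses sharpened the bounds for clipping and for Polyak stepsize (Gorbunov et al., 2025; Vankov et al., 2025). Expressed through the initial distance alone, they still coincide. However, equal upper bounds do not imply equal complexities. *How fast is well-tuned clipping, and can a Polyak-type stepsize attain that speed without tuning?*

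The answer depends on the regime where clipping is active, whose difficulty is measured by $L_1R$. We prove three things.

1. The exponent of $L_1R$ for clipped gradient descent is exactly $4/3$.
2. The exponent for Polyak stepsize is $2$, already in two dimensions and with any constant damping factor.
3. One predetermined schedule of damping factors recovers the exponent $4/3$. It also attains the rate $\tilde{\mathcal O}(1/T)$ from any lower bound on the loss.

## 2 Preliminary

We write $f^\star=f(x^\star)$ and $\Delta=f(x_0)-f^\star$, and let $R\ge\|x_0-x^\star\|$. The complexity of a run is
$$T_\varepsilon:=\inf\{t: f(x_t)-f^\star\le\varepsilon\}.$$
Every method stops if it encounters a zero gradient. Constants in $\mathcal O,\Omega,\Theta$ are absolute, and $\tilde{\mathcal O}$ hides logarithms of the stated bound.

### 2.1 Clipped gradient descent & $(L_0,L_1)$-smoothness

**Assumption 1** ($(L_0,L_1)$-smoothness; Zhang et al., 2020a,b). There are $L_0,L_1>0$ such that, whenever $\|x-y\|\le1/L_1$,
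$$\|\nabla f(x)-\nabla f(y)\|\le(L_0+L_1\|\nabla f(x)\|)\|x-y\|.$$

Clipped gradient descent with stepsize $\eta$ and threshold $c$ is
$$x_{t+1}=x_t-\eta\min\Big\{1,\frac{c}{\|\nabla f(x_t)\|}\Big\}\nabla f(x_t).\tag{1}$$
For suitable $\eta\asymp1/L_0$ and $c\asymp L_0/L_1$, Vankov et al. (2025, Theorem 3.2) proved
$$T_\varepsilon=\mathcal O\Big(\frac{L_0R^2}{\varepsilon}+\min\Big\{L_1R\log\frac\Delta\varepsilon,\ (L_1R)^2\Big\}\Big).\tag{2}$$
The second entry of the minimum matters because $\Delta$ can be exponential in $L_1R$.

### 2.2 Polyak stepsize

Given a lower bound $l^\star\le f^\star$, put $\sigma^2=f^\star-l^\star$ and consider
$$x_{t+1}=x_t-\eta_t\nabla f(x_t),\qquad \eta_t=\gamma_t\frac{f(x_t)-l^\star}{\|\nabla f(x_t)\|^2}.\tag{3}$$
We call $\gamma_t$ the *multiplier*. By dimensional analysis, (3) describes every rule that depends only on $t$, $f(x_t)-l^\star$ and $\|\nabla f(x_t)\|$ and is invariant under rescaling $x$ and $f$.

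Polyak stepsize (Polyak, 1987) is the case $l^\star=f^\star$, $\gamma_t=1$. It satisfies $T_\varepsilon=\mathcal O(L_0R^2/\varepsilon+(L_1R)^2)$ (Gorbunov et al., 2025; Vankov et al., 2025).

Inexact Polyak Stepsize is the case $\gamma_t=1/\sqrt T$, where $T$ is the number of iterations. If $\nabla f$ is also $L$-Lipschitz, Takezawa et al. (2024, Theorem 5) bound the error of its best iterate by
$$\mathcal O\Big(\frac{L_0R^2+\sigma^2}{\sqrt T}+\frac{LL_1^2R^4}{T}+\frac{LL_1^2\sigma^4}{L_0^2T}\Big).\tag{4}$$
Following them, we call a method parameter-free if it needs only $l^\star$ and an iteration budget. For nonnegative losses one can take $l^\star=0$.

## 3 Tight convergence results for clipping and Polyak stepsize

Throughout, $c_0>0$ is a sufficiently small absolute constant. All proofs are in the appendix.

### 3.1 Convergence analysis of clipped gradient descent

**Theorem 1.** Assume that $f$ is convex and $(L_0,L_1)$-smooth, and let $0<\varepsilon<\Delta$. Then (1) with $\eta=1/(4L_0)$ and $c=L_0/L_1$ satisfies
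$$T_\varepsilon=\mathcal O\Big(\frac{L_0R^2}{\varepsilon}+\min\Big\{L_1R\sqrt{1+\log\frac\Delta\varepsilon},\ (L_1R)^{4/3}\Big\}\Big).$$

This improves both entries of the minimum in (2). To see where $4/3$ comes from, call $\log(1+L_1^2(f(x)-f^\star)/L_0)$ the *height* of $x$. Above height $H$, the current sublevel set contains a ball of radius $H/(2L_1)$ around $x^\star$. This limits the number of clipped steps there to $\mathcal O((L_1R)^2/H)$. Below height $H$, the clipped steps have total length $\mathcal O(R\sqrt H)$. The two counts balance at $H=(L_1R)^{2/3}$.

**Theorem 2.** Let $L_0,L_1,R>0$ and $0<\varepsilon\le c_0L_0R^2$. For every $\eta>0$ and $c\in(0,\infty]$, there are a convex $(L_0,L_1)$-smooth function and a starting point with $\|x_0-x^\star\|\le R$ on which (1) satisfies
$$T_\varepsilon=\Omega\Big(\frac{L_0R^2}{\varepsilon}+\frac{(L_1R)^{4/3}}{\min\{1+L_1\eta c,\ \log(2+L_1R)\}}\Big).$$

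The standard tuning has $L_1\eta c=\mathcal O(1)$, so its dimension-free complexity is $\Theta(L_0R^2/\varepsilon+(L_1R)^{4/3})$. Tuning with knowledge of $R$ and $\varepsilon$ can save at most one logarithm.

### 3.2 Separation between Polyak stepsize and clipped gradient descent

**Theorem 3.** On every convex $(L_0,L_1)$-smooth function, Polyak stepsize satisfies
$$T_\varepsilon\le\frac{8(L_1R)^2}{\log(1+\varepsilon L_1^2/L_0)}.$$
Conversely, let $0<\varepsilon\le c_0L_0R^2$ and $\gamma\in(0,1]$. There are a convex $(L_0,L_1)$-smooth function of at most two variables and a starting point with $\|x_0-x^\star\|\le R$ on which (3), with $l^\star=f^\star$ and $\gamma_t\equiv\gamma$, satisfies
$$T_\varepsilon=\Omega\Big(\frac{(L_1R)^2}{\log(1+\varepsilon L_1^2/L_0)}\Big).$$

The two methods therefore have the same complexity when $\varepsilon\le L_0/L_1^2$. When $L_0R^2/\varepsilon\le(L_1R)^{4/3}$, they differ by a factor of order $(L_1R)^{2/3}/\log(L_1R)$.

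On a single function the gap can be almost quadratic. Take $\gamma=1$, $\varepsilon=c_0L_0R^2$ and $L_1R$ large. Our example then has $\log(\Delta/\varepsilon)=\mathcal O(\log(L_1R))$. Clipping solves it in $\mathcal O(L_1R\sqrt{\log(L_1R)})$ steps, while Polyak stepsize takes $\Omega((L_1R)^2/\log(L_1R))$. The Polyak steps keep crossing a valley and landing high on its opposite wall.

## 4 Matching clipped gradient descent without parameters

### 4.1 Improved convergence result of Inexact Polyak Stepsize

The analysis behind (4) treats a multiplier $\gamma$ as slowing the method by a factor $1/\gamma$. This is pessimistic. A short step decreases $\log(f-l^\star)$ by order $\gamma$, so short steps cannot persist unless long steps compensate for them.

**Theorem 4.** Assume that $f$ is convex and $(L_0,L_1)$-smooth. Let $\gamma_t\equiv\gamma\in(0,1/2]$ and $T\ge12(L_1R)^2$. Then (3) satisfies
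$$\min_{t\le T}f(x_t)-f^\star\le\max\Big\{\frac{3(L_0+4L_1^2\sigma^2)R^2}{T},\ 2\gamma\sigma^2,\ \Delta e^{-\gamma T/6}\Big\}.$$

Thus the original choice $\gamma=1/\sqrt T$ already has the term $L_0R^2/T$, and its only slow term is $\sigma^2/\sqrt T$. That term is unavoidable for this choice: on $f(x)=L_0x^2/2$, the iteration has a two-cycle with error $\gamma\sigma^2/(4-\gamma)$. Choosing $\gamma=12\log T/T$ instead gives error
$$\mathcal O\Big(\frac{(L_0+L_1^2\sigma^2)R^2+\sigma^2\log T}{T}+\frac{\Delta}{T^2}\Big).$$
By Theorem 3, however, no constant multiplier avoids a burn-in of nearly $(L_1R)^2$ iterations.

### 4.2 Scheduled Polyak Stepsize

Let $\nu(i)$ be the largest integer such that $2^{\nu(i)}$ divides $i$.

> **Algorithm 1: Scheduled Polyak Stepsize**
>
> **Input:** a lower bound $l^\star$ and a budget parameter $N\in\{4,16,64,\dots\}$.
>
> For each *round* $m=2,4,8,\dots,\sqrt N$, put $\kappa=N/m^2$. Let $\mathrm{Run}(\theta,n)$ denote $\kappa n$ iterations of (3) with multiplier $\theta/\kappa$, continuing from the current iterate. The round has two parts.
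>
> 1. *Decay.* For $\theta=\frac12,\frac14,\dots,\frac1m$, do $\mathrm{Run}(\theta,m^2)$.
> 2. *Sweeps.* For $i=1,\dots,m$, put $n=m2^{\nu(i)}$. For $\theta=\frac1m,\frac1{2m},\frac1{4m},\dots,\frac1n$, do $\mathrm{Run}(\theta,17n)$.
>
> **Return** the iterate with the smallest loss.

The multipliers depend only on $N$. At most $m/2^j$ indices $i$ have $\nu(i)=j$, so each round has $\mathcal O(N\log^2N)$ iterations. The total is $T=\mathcal O(N\log^3N)$.

### 4.3 Convergence analysis of Scheduled Polyak Stepsize

**Theorem 5.** There is an absolute constant $C$ with the following property. Assume that $f$ is convex and $(L_0,L_1)$-smooth, and let $l^\star\le f^\star$. Algorithm 1 returns a point $x$ with $f(x)-f^\star\le\varepsilon$ whenever
$$N\ge C\Big[\frac{L_0R^2}{\varepsilon}+\Big(1+\frac{\sigma^2}{\varepsilon}\Big)\big((L_1R)^{4/3}+\log^2N\big)\Big].\tag{5}$$

**Convergence rate with respect to $T$:** Up to logarithms of $T$, any budget $T\gtrsim(1+L_1R)^{4/3}$ gives error
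$$\frac{L_0R^2+\sigma^2(1+L_1R)^{4/3}}{T}.$$
Neither $L$ nor $\Delta$ appears. For $\sigma^2\le\varepsilon$, the complexity matches that of the best-tuned clipped gradient descent up to logarithms. It can then be polynomially smaller than that of exact Polyak stepsize.

**Role of each part of the schedule:** The rounds raise the largest multiplier gradually, so the target accuracy is reached before the error in $l^\star$ can cause harm. The decay brings the height down to $\mathcal O(m)$. The sweeps then halve the error repeatedly. Crossing a long flat valley requires a long sweep, but there can be only a few such valleys, because their squared lengths sum to $\mathcal O(R^2)$.

**Table 1.** Iteration complexities for $\varepsilon\le c_0L_0R^2$. The previous bound in these parameters for the first two rows was $\mathcal O(L_0R^2/\varepsilon+(L_1R)^2)$.

| Algorithm | Needs | Complexity (this work) |
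|---|---|---|
| Clipped gradient descent | $L_0,L_1$ | $\Theta\big(L_0R^2/\varepsilon+(L_1R)^{4/3}\big)$ |
| Polyak stepsize | $f^\star$ | $\Theta\big((L_1R)^2/\log(1+\varepsilon L_1^2/L_0)\big)$ |
| Scheduled Polyak Stepsize | $l^\star$ | $\tilde{\mathcal O}\big(L_0R^2/\varepsilon+(1+\sigma^2/\varepsilon)(1+L_1R)^{4/3}\big)$ |

## 5 Related work

**Gradient clipping:** Koloskova et al. (2023) analyzed convex clipped gradient descent under an additional global smoothness assumption, which Gorbunov et al. (2025) and Vankov et al. (2025) removed. For arbitrary first-order methods, Rudomanov et al. (2026) proved the lower bound $\Omega(\sqrt{L_0R^2/\varepsilon}+L_1R)$ and gave a corresponding accelerated method with line search. Our exponents $4/3$ and $2$ place the two standard stepsize rules relative to that benchmark.

**Parameter-free methods:** Hazan and Kakade (2019) remove $f^\star$ from Polyak stepsize by restarting with updated lower bounds. Other methods adapt to generalized smoothness through line search (Vaswani and Babanezhad, 2025) or curvature estimates (Borodich and Kovalev, 2025; Okazaki et al., 2026). Algorithm 1 neither estimates parameters nor evaluates trial points. For $L$-smooth functions, He et al. (2025) proved that the $1/T$ rate of Polyak stepsize is tight. Orabona and D'Orazio (2025) showed that underestimating $f^\star$ can cause cycles.

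**Proof techniques:** Lemma 1(c) uses the supporting-hyperplane argument of Nesterov (2018, Lemma 3.2.1), which Vankov et al. (2025) applied to normalized gradient descent. Path lengths of gradient descent were studied by Gupta et al. (2021). Our decay phase follows the last-iterate technique of Jain et al. (2019), and the order of the sweeps follows the idea of Luby et al. (1993).

## 6 Conclusion

Well-tuned clipping is polynomially faster than Polyak stepsize in the regime that clipping was designed for. A fixed schedule of multipliers removes this gap and needs only a lower bound on the loss.

The results concern exact gradients and worst-case starting points. We do not show that the logarithms or the dependence on $\sigma^2$ in Theorem 5 are necessary. Methods with momentum remain faster than all the methods analyzed here.

## A Basic lemmas

Replacing $f$ by $x\mapsto(L_1^2/L_0)f(x/L_1)$, we assume **$L_0=L_1=1$ in all proofs**. This multiplies $R$ and $\eta c$ by $L_1$, multiplies $\eta$ by $L_0$, and multiplies $\varepsilon,\Delta,\sigma^2$ by $L_1^2/L_0$. The multipliers $\gamma_t$ are unchanged.

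At a point $x$, write
$$g=\nabla f(x),\quad \delta=f(x)-f^\star,\quad F=\delta+\sigma^2,\quad h=\log(1+\delta),\quad \rho=\delta/\|g\|.$$
A subscript $t$ denotes evaluation at $x_t$. For a step $x_{t+1}=x_t-\eta_tg_t$, let $r_t=\eta_t\|g_t\|$ be its length. For every $z$,
$$\|x_{t+1}-z\|^2=\|x_t-z\|^2-2\eta_t\langle g_t,x_t-z\rangle+r_t^2.\tag{6}$$

**Lemma 1.**

(a) Let $r=\|y-x\|$. Put $w=1$ if $r\le1$ and $w=e^r$ otherwise. Then
$$f(y)\le f(x)+\langle g,y-x\rangle+\tfrac w2(1+\|g\|)r^2.$$

(b) We have $\|g\|^2\le2(1+\|g\|)\delta$. Hence $\rho\ge\min\{\sqrt\delta/2,1/4\}$ when $\delta>0$.

(c) The function $h$ is $2$-Lipschitz. If $h(x)\ge h(z)$, then $\langle g,x-z\rangle\ge\frac12\|g\|(h(x)-h(z))$.

*Proof.* Parts (a) and (b) are standard. For $r\le1$, integrate Assumption 1. In general, Grönwall's inequality gives $\|\nabla f(y)-g\|\le(1+\|g\|)(e^r-1)$. Integrating and using $e^r-1-r\le r^2e^r/2$ proves (a). For (b), take $y=x-g/(1+\|g\|)$ in (a).

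By (b), $\|g\|\le1+2\delta$, so $\|\nabla h\|\le2$. For $g\ne0$, the point $y=z+\frac12(h(x)-h(z))g/\|g\|$ therefore has $f(y)\le f(x)$. Convexity gives $\langle g,x-y\rangle\ge0$, which is (c). ∎

**Lemma 2.** Consider a step of (3) with $\gamma_t\in(0,1]$. Then $r_t^2=\gamma_t\eta_tF_t$, and the following hold.

(a) If $\gamma_tF_t\le\delta_t$, then $\|x_t-x^\star\|^2-\|x_{t+1}-x^\star\|^2\ge\eta_t\langle g_t,x_t-x^\star\rangle\ge\eta_t\delta_t$.

(b) We have
$$\log\frac{F_{t+1}}{F_t}\le\frac{\gamma_t}2(\eta_t-1)+2r_t\mathbf 1\{r_t>1\}.$$

*Proof.* Part (a) follows from (6) and $r_t^2\le\eta_t\delta_t\le\eta_t\langle g_t,x_t-x^\star\rangle$.

Since $r_t\|g_t\|=\gamma_tF_t$, Lemma 1(a) gives
$$F_{t+1}/F_t\le1-\gamma_t+\tfrac w2\gamma_t(\eta_t+r_t).$$
For $r_t\le1$, apply $\log u\le u-1$. For $r_t>1$, the right side is at most $e^{r_t}(1+\gamma_t(\eta_t+r_t)/2)$. Its logarithm is at most $\gamma_t\eta_t/2+3r_t/2$, and $r_t/2\ge\gamma_t/2$ finishes the proof. ∎

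## B Proof of Theorem 1

The effective stepsize is $\eta_t=\frac14\min\{1,1/\|g_t\|\}$. Lemma 1(a) gives
$$\delta_{t+1}\le\delta_t-\tfrac34\eta_t\|g_t\|^2.\tag{7}$$
In particular, $r_t^2\le\frac43\eta_t\delta_t\le\frac43\eta_t\langle g_t,x_t-x^\star\rangle$. Summing (6) with $z=x^\star$ and using convexity and Lemma 1(c), we get
$$\sum_t\max\{\eta_t\delta_t,\ r_th_t/2\}\le\tfrac32R^2.\tag{8}$$
Fix $H>0$. We divide the steps with $\delta_t>\varepsilon$ into three cases.

**Case when $\|g_t\|\le1$:** Here $\eta_t=1/4$. By (8), there are at most $6R^2/\varepsilon$ such steps.

**Case when $\|g_t\|>1$ and $h_t>H$:** Here $r_t=1/4$. By (8), there are at most $12R^2/H$ such steps.

**Case when $\|g_t\|>1$ and $h_t\le H$:** Let $\mathcal T$ be any finite set of such steps. Lemma 1(b) gives $1/4\le\delta_t\le e^H$ on $\mathcal T$. By (7), $\frac34\eta_t\|g_t\|^2/\delta_t$ is at most both $1$ and $\log(\delta_t/\delta_{t+1})$. Use the first bound for the last step of $\mathcal T$ and the second for the others. Since $\delta_t$ decreases,
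$$\sum_{t\in\mathcal T}\frac{\eta_t\|g_t\|^2}{\delta_t}\le\frac43(H+3).$$
The Cauchy–Schwarz inequality and (8) now give
$$\Big(\frac{|\mathcal T|}4\Big)^2=\Big(\sum_{t\in\mathcal T}r_t\Big)^2\le\Big(\sum_{t\in\mathcal T}\eta_t\delta_t\Big)\Big(\sum_{t\in\mathcal T}\frac{\eta_t\|g_t\|^2}{\delta_t}\Big)\le2R^2(H+3).$$

**Summing the three cases:** Taking $H=R^{2/3}$ yields $T_\varepsilon=\mathcal O(R^2/\varepsilon+R^{4/3}+R)$. The term $R$ can be dropped, because $R<1$ implies $\varepsilon<\Delta\le R^2/2$.

The argument of the third case also applies to all steps with $\|g_t\|>1$ and $\delta_t>\varepsilon$ together, with $1+\log(\Delta/\varepsilon)$ in place of $H+3$. This proves the other bound. ∎

## C Proof of Theorem 2

For $A\in(0,\infty]$, let $\psi_A$ be the even convex function with
$$\psi_A(0)=0,\qquad \psi_A'(x)=\min\{A,e^{x/2}-1\}\quad(x\ge0).$$
It has slope $A$ beyond $b_A:=2\log(1+A)\le2A$. Since $\psi_A''\le(1+|\psi_A'|)/2$ almost everywhere, Grönwall's inequality shows that $\psi_A$ is $(1,1)$-smooth. A sum of $(1,1)$-smooth functions of separate coordinates is again $(1,1)$-smooth.

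Put $a=8\varepsilon/R$. For small $c_0$ we have $a\le R/16$, so
$$b_a\le R/8,\qquad \psi_a(R/4)>\varepsilon,\qquad \psi_a(R/2)\le4\varepsilon.\tag{9}$$
Let $s=\eta c$ be the maximal step length.

### C.1 The term $R^2/\varepsilon$

Suppose first that $\eta\ge8$ and $s\ge R/2$. Take $f=\psi_A$ with $A=\max\{a,R/(2\eta)\}\le R/16$. On the linear parts of $f$, every step has the same length $\min\{\eta A,s\}\ge R/2$. Starting at $R/4$, the iterates alternate between two points of absolute value at least $R/4$. Hence $T_\varepsilon=\infty$.

Otherwise take $f(x,y)=x^2/2+\psi_a(y)$ and start at $y=R/2$. While $y\ge R/4$, the effective stepsize is
$$\bar\eta(x)=\min\{\eta,\ s/\sqrt{x^2+a^2}\}.$$
If $\bar\eta(0)\le8$, start at $x=0$. If not, then $\eta>8$, so $s<R/2$, and we start at an $x\in(0,s/2)$ with $\bar\eta(x)=2$. In both cases $|x|$ stays constant and $y$ decreases by at most $8a$ per step. By (9), $T_\varepsilon\ge R/(32a)=R^2/(256\varepsilon)$.

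### C.2 The term $R^{4/3}$

By Section C.1, we may assume that $R$ exceeds a large absolute constant.

**Case when $\eta\le R^{-2}$:** On $\psi_a$, moving from $R/2$ to $R/4$ takes at least $R/(4\eta a)\ge R^2$ steps.

**Case when $\eta>R^{-2}$ and $s\ge20\log R$:** Take $f=\psi_A$ with $A=R^3$ and start at $b_A+1$. The step length is $\min\{\eta A,s\}\ge2b_A+2$. The iterates alternate between two points with loss at least $A>\varepsilon$, so $T_\varepsilon=\infty$.

**Case when $s<20\log R$:** Put $M=R^{2/3}$, $d=\lfloor M/8\rfloor$ and $A_j=2^jR^2$. Take
$$f(x)=\sum_{j=1}^d\psi_{A_j}(x^{(j)}),\qquad x_0=(M,\dots,M).$$
Then $\|x_0\|\le R$ and $b_{A_j}\le M/4$ for every $j$.

Let $S_t=\sum_{i<t}\eta_i$ be the sum of the effective stepsizes. While $S_t<M/(2A_j)$, coordinate $j$ equals $M-A_jS_t>M/2$. During this time $\|g_t\|\ge A_j$, so $\eta_t\le s/A_j$. Before passing the interval
$$\big[M/(4A_j),\ M/(2A_j)\big),$$
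the sequence $S_t$ must therefore visit it at least $M/(4s)-1$ times.

These $d$ intervals are disjoint and lie below $M/(2A_1)$. While $S_t<M/(2A_1)$, the loss is at least $A_1M/4>\varepsilon$. Thus
$$T_\varepsilon\ge d\big(M/(4s)-1\big)=\Omega(R^{4/3}/s).$$
Since $s\le20\min\{1+s,\log(2+R)\}$, the theorem follows. ∎

## D Proof of Theorem 3

Put $H=\log(1+\varepsilon)$.

### D.1 Upper bound

Here $r_t=\rho_t$ and $\eta_t\delta_t=\rho_t^2$. By Lemmas 2(a) and 1(c), each step decreases $\|x_t-x^\star\|^2$ by at least $\max\{\rho_t^2,\rho_th_t/2\}$.

If $\delta_t\ge1/4$, Lemma 1(b) gives $\rho_th_t/2\ge h_t/8$. Otherwise it gives $\rho_t^2\ge\delta_t/4\ge h_t/4$. Hence $T_\varepsilon\le8R^2/H$.

### D.2 Lower bound

Write $\psi=\psi_\infty$. For $x>0$ we have $\psi(x)=2(e^{x/2}-1)-x$, so
$$\psi(x)\ge x^2/4,\quad \psi'(x)\ge x/2,\quad \psi(2x)\ge4\psi(x),\quad \frac{\psi(x)}{\psi'(x)}\le\min\{x/2,2\}.\tag{10}$$
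We only use finitely many iterates. Replacing $\psi$ by $\psi_A$ with large $A$ therefore makes the examples globally smooth as well.

**Choice of the valley width.** Let $\bar u(x)=\gamma(\psi(x)+4\varepsilon)/\psi'(x)$. We choose $X,\lambda>0$ such that, for an absolute constant $C_1$,
$$X\le4\sqrt\varepsilon,\qquad \bar u(X)\le X,\qquad \bar u\le\lambda\ \text{on }[X/2,X],\qquad \lambda X\le C_1\gamma H.\tag{11}$$

- If $\varepsilon\le1$, take $X=4\sqrt{\gamma\varepsilon}$ and $\lambda=24\gamma\varepsilon/X$. Then (11) follows from $\bar u(x)\le\gamma(x/2+8\varepsilon/x)$ and $\varepsilon=\mathcal O(H)$.
- If $\varepsilon>1$, define $X$ by $\psi(X/2)=\varepsilon$ and take $\lambda=10\gamma$. Then $X=\mathcal O(H)$ and $\psi(X)\ge4\varepsilon$, and (11) follows from (10).

For small $c_0$ we also have $X\le R/40$.

**Case when $\gamma R<32X$:** Run the method on $\psi$ from $R$. By (10), each step has length at most $\min\{\gamma R/2,2\gamma\}$. Since $\psi(R/2)>\varepsilon$,
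$$T_\varepsilon\ge\max\{1/\gamma,\ R/(4\gamma)\}.$$
For $\varepsilon\le1$, the first entry exceeds $R^2/(128^2\varepsilon)$. For $\varepsilon>1$, the second exceeds $R^2/(128X)$. Both are $\Omega(R^2/H)$.

**Case when $\gamma R\ge32X$:** Take $f(x,y)=\psi(x)+\psi_a(y)$. We construct a trajectory backward in time, starting from the final point $(0,R/4)$.

*One backward step.* Suppose the current point is $(\pm v,w)$ with $v\in[0,X]$ and $w\in[R/4,R/2]$. By (9), $B:=\psi_a(w)$ lies in $(\varepsilon,4\varepsilon]$. For $x>0$, define
$$\eta(x)=\frac{\gamma(\psi(x)+B)}{\psi'(x)^2+(1-\gamma)a^2},\qquad u(x)=\eta(x)\psi'(x)\le\bar u(x).$$
At $(x,w+a\eta(x))$ the loss is $\psi(x)+B+a^2\eta(x)$, so the stepsize (3) equals $\eta(x)$. That point is therefore mapped to $(x-u(x),w)$.

Let $x_a>0$ satisfy $\psi'(x_a)=a$. By (11), $\psi'(X)\ge4\gamma\varepsilon/X\ge a$, so $x_a\le X$. Moreover,
$$u(x_a)\ge\frac{\gamma\varepsilon}{2a}=\frac{\gamma R}{16}\ge2X.$$
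On $[x_a,X]$, the continuous function $x-u(x)$ thus takes every value in $[-X,X-u(X)]$, and $X-u(X)\ge0$.

If $v\le X-u(X)$, choose $x\in[x_a,X]$ with $x-u(x)=v$. Otherwise choose it with $x-u(x)=-v$, and call the step a *crossing*. Since $\psi$ is even, the appropriate sign of $x$ gives a predecessor of the current point.

*Counting crossings.* Suppose that $n$ steps have been constructed, of which $q$ are crossings. We claim that $q\le1+4\lambda n/X$. This is trivial if $\lambda>X/4$, so let $\lambda\le X/4$.

In forward time, a crossing lands at $|x|>X-\lambda\ge3X/4$. Its horizontal length exceeds $\lambda$, so by (11) it starts at $|x|<X/2$. Steps starting at $|x|\in[X/2,X]$ have horizontal length at most $\lambda$. Consecutive crossings are therefore at least $X/(4\lambda)$ steps apart, which proves the claim.

*Movement along the valley.* Let $u_t$ be the horizontal length of step $t$. A crossing has $u_t\le2X$. Along a run of non-crossing steps, $|x|$ decreases, so their horizontal lengths sum to at most $X$. Hence
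$$\sum_tu_t^2\le5X^2(q+1)\le10X^2+20\lambda Xn.$$
Every step starts at $|x|\ge x_a$, which gives $r_t^2\le2u_t^2$. Thus $\eta_t=r_t^2/(\gamma\delta_t)\le2u_t^2/(\gamma\varepsilon)$. The total change of $y$ is
$$a\sum_t\eta_t\le\frac{16}{\gamma R}\big(10X^2+20\lambda Xn\big)\le5X+\frac{320C_1Hn}{R}.$$
This is at most $R/4$ whenever $n\le R^2/(2560C_1H)$. By induction, the construction continues for that many steps with $y\in[R/4,R/2]$. All its points have loss greater than $\varepsilon$ and norm at most $R$. ∎

## E Proof of Theorem 4

Let $\varepsilon$ be the stated maximum, and suppose that $\delta_t>\varepsilon$ for all $t\le T$. Then
$$\gamma F_t\le\delta_t/2+\varepsilon/2\le\delta_t.$$
Lemma 2(a) gives $\sum_{t<T}\eta_t\delta_t\le R^2$. Consequently,
$$\sum_{t<T}\eta_t<\frac{R^2}\varepsilon,\qquad \sum_{t<T}r_t\mathbf 1\{r_t>1\}\le\sum_{t<T}r_t^2\le\gamma\Big(1+\frac{\sigma^2}\varepsilon\Big)R^2.$$
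Also $F_0/F_T\le\Delta/\varepsilon$. Summing Lemma 2(b) and dividing by $\gamma/2$ yields
$$T<\frac2\gamma\log\frac\Delta\varepsilon+\frac{(1+4\sigma^2)R^2}{\varepsilon}+4R^2.$$
Each of the three terms is at most $T/3$, a contradiction. ∎

## F Proof of Theorem 5

Suppose that every iterate has $\delta_t>\varepsilon$. Let $\kappa$ be the smallest power of $4$ that is at least $1+\sigma^2/\varepsilon$, and put $m=\sqrt{N/\kappa}$. By (5),
$$m^2\ge\frac C4\big(R^{4/3}+\log^2N\big),\qquad \frac{R^2}{\kappa\varepsilon}\le\frac{m^2}C.\tag{12}$$
For large $C$ we have $m\ge2$, so the algorithm has a round with these values.

Since $F_t\le\kappa\delta_t$, all steps in this round and in earlier rounds satisfy $\gamma_tF_t\le\delta_t$. Up to the end of this round, Lemma 2(a) and convexity give
$$\sum_t\eta_t\delta_t\le R^2,\qquad \rho_t\le\|x_t-x^\star\|\le R.\tag{13}$$
From now on we consider only this round. We call each call of $\mathrm{Run}$ a *stage*. In a stage with parameter $\theta$,
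$$\theta\rho_t/\kappa\le r_t\le\theta\rho_t,\qquad r_t^2\le\theta\eta_t\delta_t.\tag{14}$$

### F.1 The decay

**Lemma 3.** The iterate at the end of the decay has height at most $1+20R^2/m^2+2R/\sqrt m$.

*Proof.* Let $J=\log_2m$ and $\theta_j=2^{-j}$. For $1\le j\le J$, let $P_j$ be the sum of $\eta_t\delta_t$ over stage $j$. Let $z_j$ have the smallest loss among the iterates from which stage $j$ takes a step. Put $z_0=x^\star$ and $P_0=R^2$.

For $j\ge1$, every step of stage $j$ has $\langle g_t,x_t-z_j\rangle\ge0$. Summing (6) from $z_j$ onward and using (14), the iterate at the end of stage $j$ has squared distance at most $\theta_jP_j$ from $z_j$. For $j=0$, the same bound holds for the first iterate of the round by (13).

Let $H_j=\max\{1,h(z_j)\}$, and suppose that $k:=H_{j+1}-H_j>0$. Every step of stage $j+1$ then starts at height at least $H_j+k>1$. Lemma 1 gives
$$\rho_t\ge1/4,\qquad 2\eta_t\langle g_t,x_t-z_j\rangle\ge kr_t.$$
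The stage has $\kappa m^2$ steps, so their total length is at least $m^2\theta_{j+1}/4$ by (14). Summing (6) with $z=z_j$ over the stage gives
$$km^2\theta_{j+1}/4\le\theta_jP_j+\theta_{j+1}P_{j+1}.$$
Thus $H_{j+1}-H_j\le4(2P_j+P_{j+1})/m^2$ for every $j$. By (13), $H_J\le1+20R^2/m^2$. The last iterate is within $R/\sqrt m$ of $z_J$, and $h$ is $2$-Lipschitz. ∎

### F.2 The sweeps

Let $t_0$ be the time at which the sweeps begin. Let $t_{k+1}$ be the first time after $t_k$ in this round at which $\delta\le\delta_{t_k}/2$. *Epoch $k$* consists of the times $t_k\le t<t_{k+1}$. The last epoch extends through the final iterate of the round. Let $Q$ be the number of epochs.

We have $\delta_{t_0}\le R^2e^{h_{t_0}}$. This is immediate for $R\ge1$, and follows from Lemma 1(a) at $x^\star$ for $R<1$. Since $R^2/\varepsilon\le N$, Lemma 3 and (12) give, for large $C$,
$$Q\le1+\log_2\frac{\delta_{t_0}}\varepsilon\le1+\frac{h_{t_0}+\log N}{\log2}\le\frac m2.\tag{15}$$

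Let $G_k$ be the sum of $\eta_t\delta_t$ over the steps of the round that start in epoch $k$. Let $\bar\rho_k$ be the largest $\rho_t$ in that epoch.

**Lemma 4.** We have $\sum_k\bar\rho_k^{\,2}\le26R^2$.

*Proof.* For the last two epochs, use $\bar\rho_k\le R$. For any other epoch $k$, fix a time $s$ in it. Then $\delta_{t_{k+2}}\le\delta_{t_k}/4<\delta_s/2$. Hence the first time $u>s$ with $\delta_u\le\delta_s/2$ satisfies $u\le t_{k+2}$.

Convexity at $x_s$ gives $\|x_u-x_s\|\ge\rho_s/2$. For $s\le t<u$ we have $\delta_s-\delta_t\le\delta_t$. Summing (6) with $z=x_s$ gives
$$\|x_u-x_s\|^2\le\sum_{t=s}^{u-1}\big(2\eta_t(\delta_s-\delta_t)+r_t^2\big)\le3(G_k+G_{k+1}).$$
Thus $\bar\rho_k^{\,2}\le12(G_k+G_{k+1})$. Sum over $k$ and use (13). ∎

Call a step *long* if $r_t>1$. The next lemma shows that the overshoots caused by long steps cannot build on one another.

**Lemma 5.** A long step from a time $s$ in epoch $k$ satisfies $\delta_s\le2\delta_{t_k}$.

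*Proof.* Suppose that $\delta_s>2\delta_{t_k}$. Let $p\in[t_k,s)$ be the last time with $\delta_p\le\delta_{t_k}$. Then $\langle g_t,x_t-x_p\rangle\ge0$ for $p\le t<s$. All sweeps have $\theta\le1/m$, so (6), (13) and (14) give $\|x_s-x_p\|^2\le R^2/m$. By convexity,
$$\delta_s/2\le\delta_s-\delta_p\le\|g_s\|R/\sqrt m.$$
Therefore $r_s\le\rho_s/m\le2R/m^{3/2}$. For large $C$ this is at most $1$ by (12), so the step is not long. ∎

The *size* of sweep $i$ is $n=m2^{\nu(i)}$. A sweep is *contained* in an epoch if all its iterates, including the final one, belong to that epoch.

**Lemma 6.** No sweep of size $n\ge\bar\rho_k+G_k/(\kappa\varepsilon)$ is contained in epoch $k$.

*Proof.* Suppose that one is. Put $E_t=\log(F_t/F_{t_k})$. Throughout the epoch we have $E_t>-\log2$, and the stepsizes in the epoch sum to at most $G_k/\varepsilon\le\kappa n$.

Consider a time interval $[s,t]$ in the epoch whose steps have parameters at most $\theta$. Suppose that only its first step may be long. Lemma 2(b) and (14) give
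$$E_t\le E_s+2\theta\bar\rho_k+\frac{\theta}{2\kappa}\,\kappa n\le E_s+3\theta n.\tag{16}$$
If the step from $s$ is long, Lemma 5 gives $E_s\le\log2<1$.

We prove by induction that each stage of the sweep, with parameter $\theta$, starts with $E\le1+6\theta n$ and contains a long step. For the first stage, the starting bound follows from (16) with $\theta=1/m$. Here we take $s$ to be the last earlier long step in the epoch, or $t_k$ if there is none.

Suppose that a stage satisfies the starting bound but has no long step. It has $17\kappa n$ steps with multiplier $\theta/\kappa$, and $\theta n\ge1$. By Lemma 2(b), it ends with
$$E\le1+6\theta n+\frac{\theta n}2-\frac{17\theta n}2=1-2\theta n\le-1,$$
which is impossible within the epoch. So the stage has a long step. Applying (16) from its last long step shows that it ends with $E\le1+3\theta n$. This is the starting bound for the next parameter $\theta/2$, and the induction is complete.

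The last stage has $\theta=1/n$, so all its steps satisfy $r_t\le\bar\rho_k/n\le1$. It has no long step, a contradiction. ∎

### F.3 Counting the sweeps

Among any $2^j$ consecutive sweeps, one has size at least $m2^j$. Take the least $j\ge0$ with $m2^j\ge\bar\rho_k+G_k/(\kappa\varepsilon)$. By Lemma 6, the number of sweeps contained in epoch $k$ is at most
$$2^j-1\le\frac2m\Big(\bar\rho_k+\frac{G_k}{\kappa\varepsilon}\Big).$$
At most $Q$ sweeps are contained in no epoch, since each of them passes from one epoch to the next. There are $m$ sweeps in total. By (13), (15), Lemma 4 and the Cauchy–Schwarz inequality,
$$m\le Q+\frac2m\Big(R\sqrt{26Q}+\frac{R^2}{\kappa\varepsilon}\Big)\le\frac m2+\frac2m\Big(R\sqrt{13m}+\frac{R^2}{\kappa\varepsilon}\Big).$$
Hence
$$m^2\le4R\sqrt{13m}+\frac{4R^2}{\kappa\varepsilon}.$$
By (12), the right side is at most $\big(4\sqrt{13}\,(4/C)^{3/4}+4/C\big)m^2$, which is less than $m^2$ for large $C$. This contradiction proves the theorem. ∎
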